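# When Is Realizability Enough for Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) searches a class of functions for the optimal Q-function. The most basic assumption, *realizability*, is that the class contains it. This assumption alone can leave exponentially many episodes to be spent, even for a linear class. General guarantees therefore also restrict the dynamics, through conditions such as low Bellman rank. It has remained unclear which classes need no such restriction.

We prove that realizability is enough whenever the class $\mathcal F$ is *closed under pointwise maxima*. For arbitrary stochastic dynamics and any numbers of states and actions, we obtain regret $\tilde O(H^2\sqrt K\log|\mathcal F|)$ over $K$ episodes of length $H$. The result follows from a bound for arbitrary classes in terms of their *breadth*, and we show that small breadth is necessary in an agnostic form of the problem. For max-plus combinations of $d$ features, we determine the minimax regret to be $\min\{d\sqrt K,\ d^{1/3}K^{2/3}\}$, up to logarithms and powers of $H$.

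## 1 Introduction

In supervised learning, a class $\mathcal F$ that contains the truth can be learned from a number of samples proportional to $\log|\mathcal F|$, whatever the distribution of the data. One would like the same of a class that contains the optimal value function $Q^\star$ of a Markov decision process (MDP). Wen and Van Roy [25] proved a guarantee for *deterministic* systems that depends only on the class. Whether a good representation also suffices in stochastic systems became a basic question of the field [8].

The best-known answers are negative. Exponentially many episodes may be needed for general finite classes [16], and even for linear ones [22, 23]. Most of the subsequent theory therefore makes assumptions on how the unknown dynamics act on the class. The exceptions that we know of concern particular representations, such as state aggregation. This leaves the following questions:

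**Which classes of value functions can be learned under arbitrary dynamics?**
In particular, **when does realizability give regret polynomial in $H$ and $\log|\mathcal F|$?**

We show that closure under maxima suffices. More generally, we bound the regret of any class by its metric entropy and its breadth. The breadth is the largest number of members such that each strictly exceeds all the others at some point.

Our starting point is the analysis of Q-learning by Jin, Allen-Zhu, Bubeck and Jordan [14]. They compare value estimates directly with $Q^\star$, with no model of the transitions. They also arrange that each layer inflates the error by only a factor $1+1/H$, so that $H$ layers cost a constant. In their proof, this factor is the price of letting recent samples stand in for the current one. In ours, it is the price of letting a few state-action pairs stand in for all the others. For max-plus features, we also use their learning rate itself.

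The analysis has two lessons for the choice of a representation:

1. Closure under maxima makes realizability sufficient. Closure under averages or under minima does not.
2. Learning can be efficient even when the Bellman rank is exponential, because a low-breadth class has an upper envelope that can be controlled at a few points.

| | Class | Regret or lower bound |
|---|---|---|
| Deterministic dynamics | eluder dimension $D$ [25] | $D$ |
| Arbitrary dynamics, known | $d$ aggregated pairs [6, 14] | $\sqrt{dK}$ |
| | Lipschitz in dimension $n$ [19, 20] | $K^{(n+1)/(n+2)}$ |
| | linear in $d$ features [22, 23] | needs $2^{\Omega(\min\{d,H\})}$ episodes |
| Arbitrary dynamics, this paper | breadth $b$, size $N$ | $\sqrt{bK\log N}$ |
| | max-closed, size $N$ | $\sqrt K\log N$ |
| | max-plus in $d$ features | $\min\{d\sqrt K,\ d^{1/3}K^{2/3}\}$, tight |

Table 1: Guarantees under realizability. Logarithmic factors and powers of $H$ are omitted from the upper bounds.

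### 1.1 Related Work

**With assumptions on the dynamics.** Bellman rank [13], bilinear classes [7], Bellman eluder dimension [15] and coverability [26] all involve the transitions. The decision-estimation coefficient [10] is attached to a class of models. Appendix A gives a problem covered by our theorems whose Bellman rank and coverability are exponential.

**Without assumptions on the dynamics.** The argument of [14] has been extended to aggregated states [6] and Lipschitz Q-functions [19, 20]. Du et al. [7] treat the case where $Q^\star$ and $V^\star$ are both linear. Max-plus approximation is well established in deterministic control [1, 4, 9], where the Bellman operator is max-plus linear. That linearity fails in stochastic systems. To our knowledge, no polynomial regret bound under realizability alone was known for max-plus classes, or for max-closed classes in general.

**Borrowed tools.** Breadth is a classical lattice invariant and a one-sided relative of the star number [11]. For Boolean classes it is the non-redundancy of [5]. Favoring hypotheses that promise a high return is the feel-good device of Zhang [27]. Choosing actions and tests jointly, so as to control a potential, follows exploration by optimization [17]. Our soft maximum is Weitzman's reservation value [24].

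The proof of Theorem 2 follows Tian et al. [21], who retuned the learning rate of [14] for games with an unobserved opponent. For tabular games of that kind, $\sqrt K$ regret was later obtained by betting among hypotheses [2] and by maintaining candidate predictions [18].

## 2 Preliminary

We consider an episodic MDP with horizon $H$ and finite, arbitrarily large state and action sets $\mathcal S$ and $\mathcal A$. Write $\mathcal Z=\mathcal S\times\mathcal A$. Playing $z=(x,a)$ at step $h$ produces a reward and a next state $(r,x')$ from an unknown distribution, whose expectation we denote by $\mathbb E_{h,z}$. Rewards are nonnegative and sum to at most $1$ along every trajectory.

Before episode $k$, the agent chooses a policy $\pi_k$, and an adversary chooses the initial state $x_1^k$. With the usual value functions,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^\star(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$

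The agent knows a class $\mathcal F$ of functions $\mathcal Z\to[0,1]$. The MDP is *realizable* if $Q_h^\star\in\mathcal F$ for every $h$. For a function $g$ on $\mathcal Z$, we write $g(x)=\max_a g(x,a)$.

Our upper bounds need less than realizability. Call $f=(f_1,\dots,f_H)\in\mathcal F^H$, with $f_{H+1}=0$, a *subsolution* if
$$f_h(z)\le \mathbb E_{h,z}\big[r+f_{h+1}(x')\big]\qquad\text{for all }h,z. \tag{2.1}$$
A subsolution certifies that return $f_1(x_1)$ is attainable. The *agnostic* problem is to match any such certificate, that is, to bound
$$\mathrm{Regret}_f(K)=\sum_{k=1}^K\big[f_1(x_1^k)-V_1^{\pi_k}(x_1^k)\big].$$
In a realizable MDP, $f=Q^\star$ is a subsolution and $\mathrm{Regret}_f=\mathrm{Regret}$.

We measure $\mathcal F$ by two quantities, neither of which involves the dynamics.

- The *covering number* $N_\varepsilon$ is the least size of a subset $\mathcal C\subseteq\mathcal F$ such that every member of $\mathcal F$ is within $\varepsilon$ of $\mathcal C$ in the supremum norm.
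- The *breadth* $b_\varepsilon$ is the largest $m$ for which there are $g_1,\dots,g_m\in\mathcal F$ and $z_1,\dots,z_m\in\mathcal Z$ with
$$g_i(z_i)\ge g_j(z_i)+\varepsilon\qquad\text{for all }i\ne j. \tag{2.2}$$

The class is *max-closed* if $\max\{g,g'\}\in\mathcal F$ whenever $g,g'\in\mathcal F$.

## 3 Main Results

We give one algorithm for general classes and a faster one for max-plus features, and then state lower bounds.

The first algorithm keeps a distribution $\mu$ over hypotheses $f\in\mathcal C^H$. It acts greedily on a soft upper envelope $Q_h$, which the hypotheses exceed only slightly on average. The *excess* $X_h(f)$ is the most by which $f_h$ exceeds this envelope. Before $f$ contributes to the envelope at step $h$, it is lowered by its excess at step $h+1$. A hypothesis that is still above the envelope at the chosen pair places a *stake* $w_h$ on its own prediction.

---
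**Algorithm 1** Soft-Envelope Learning

**Input:** an $\varepsilon$-cover $\mathcal C\subseteq\mathcal F$ of size $N_\varepsilon$, and $\eta\in(0,1/2]$.

Set $\kappa=20H\eta$, and $W(f)=1$ for all $f\in\mathcal C^H$. In each episode:

1. Let $\mu\propto W$ and $X_{H+1}\equiv0$. For $h=H,\dots,1$ and all $z,f$, set
$$\begin{aligned}
Q_h(z)&=\min\big\{q\ge0:\ \mathbb E_{f\sim\mu}\big(f_h(z)-X_{h+1}(f)-q\big)_+\le\kappa\big\},\\
w_h(f,z)&=\big(f_h(z)-X_{h+1}(f)-Q_h(z)\big)_+/\kappa,\\
X_h(f)&=\max_z\big(f_h(z)-Q_h(z)\big)_+.
\end{aligned}$$
2. Play greedily with respect to $Q$. Observe the pairs $z_h=(x_h,a_h)$, the rewards $r_h$, and the return $R=\sum_h r_h$.
3. For each $f$, write $w_h=w_h(f,z_h)$ and $\delta_h=f_h(z_h)-r_h-f_{h+1}(x_{h+1})-2\varepsilon$. Multiply $W(f)$ by $e^{y(f)}$, where
$$y(f)=\eta\Big[f_1(x_1)-R-\sum_h w_h\delta_h\Big]+\frac{\eta^2}{2}\sum_h w_h^2 .$$
---

**General classes.** The regret of Algorithm 1 depends on the class only through its breadth and covering number.

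**Theorem 1** (Breadth). *Let $\varepsilon\in(0,1/4]$ and $p\in(0,1)$. Set $\ell=\log(1/\varepsilon)$, $\iota=\log(2N_\varepsilon/p)$ and*
$$\eta=\min\Big\{\frac12,\ \frac1{H\ell}\sqrt{\frac{\iota}{b_\varepsilon K}}\Big\}.$$
*For every MDP and every subsolution $f\in\mathcal F^H$, with probability at least $1-p$, Algorithm 1 satisfies*
$$\mathrm{Regret}_f(K)\le O\big(H^2\ell\sqrt{b_\varepsilon K\iota}+HK\varepsilon\big).$$

For a max-closed class, the breadth is controlled by the entropy.

**Corollary 1** (Max-closed classes). *If $\mathcal F$ is max-closed and the MDP is realizable, then with probability at least $1-p$,*
$$\mathrm{Regret}(K)\le O\big(H^2\ell\sqrt K\log(2N_{\varepsilon/3}/p)+HK\varepsilon\big).$$
*For finite $\mathcal F$, the choice $\varepsilon=1/(4K)$ gives $O\big(H^2\sqrt K\log(4K)\log(2|\mathcal F|/p)\big)$.*

*Proof.* Take $m=b_\varepsilon$ functions as in (2.2). For each nonempty $I\subseteq[m]$, the function $g_I=\max_{i\in I}g_i$ belongs to $\mathcal F$. If $i\in I\setminus J$, then $g_I(z_i)\ge g_J(z_i)+\varepsilon$. These $2^m-1$ functions are therefore pairwise at least $\varepsilon$ apart, so $b_\varepsilon\le\log_2(1+N_{\varepsilon/3})$. Now apply Theorem 1. □

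As an example, suppose that $S$ states are linearly ordered, there are $A$ actions, and each $Q_h^\star(\cdot,a)$ is nondecreasing. Monotone value functions are common in operations research [12]. This class is max-closed, and rounding down to multiples of $\varepsilon$ gives $\log N_\varepsilon\le(A/\varepsilon)\log(S+1)$. The regret thus depends only logarithmically on $S$, with no smoothness or monotonicity required of the transitions.

**Max-plus features.** Given features $\phi_1,\dots,\phi_d:\mathcal Z\to[-1,0]$ with $\phi_1\equiv0$, the *max-plus class* consists of the functions
$$g_\theta(z)=\max_{j\in[d]}\big(\theta_j+\phi_j(z)\big),\qquad\theta\in[0,1]^d .$$
State aggregation is the case where each nonconstant feature equals $0$ on one cell of a partition and $-1$ elsewhere. General features may overlap arbitrarily.

This class has $N_\varepsilon\le(1+1/\varepsilon)^d$ and $b_\varepsilon\le d$. For the latter, consider a feature attaining the maximum in $g_i(z_i)$. By (2.2), its coefficient in $g_i$ is strictly larger than in every other function of the list, so different $i$ use different features. Theorem 1 therefore gives regret $\tilde O(H^2d\sqrt K)$. For smaller $K$, a direct adaptation of Q-learning does better.

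**Theorem 2** (Max-plus). *Let $p\in(0,1)$ and $\iota'=\log(2dHK/p)$. For every max-plus class, every MDP and every subsolution $f$, with probability at least $1-p$, Algorithm 2 (Appendix C) satisfies*
$$\mathrm{Regret}_f(K)\le O\big(H(d\iota')^{1/3}K^{2/3}\big).$$
*It stores $O(dH)$ numbers and takes $O(d|\mathcal A|)$ time per step.*

**Information-theoretic limits.** A *relabeling* of $\mathcal F$ is a class $\{g\circ\psi:g\in\mathcal F\}$, where $\psi$ is a known map from the pairs of another MDP into $\mathcal Z$. Relabeling increases neither $b_\varepsilon$ nor $N_\varepsilon$, so the bound of Theorem 1 holds for all relabelings.

**Theorem 3.**

*(a) For all $H\ge1$ and $K\ge d\ge4$, there is a max-plus class with $d$ features such that every algorithm has expected regret $\Omega(\min\{d\sqrt K,\ d^{1/3}K^{2/3}\})$ on some realizable MDP.*

*(b) Let $\mathcal F$ be any class, $\varepsilon\in(0,1]$ and $1\le K\le\varepsilon b_\varepsilon/6$. There is a relabeling of $\mathcal F$ such that every algorithm has $\mathbb E\,\mathrm{Regret}_f(K)\ge\varepsilon K/4$ for some one-step MDP and some subsolution $f$. If $\mathcal F$ is max-closed and contains the constants in $[0,1]$, this MDP is realizable and the bound holds for $\mathrm{Regret}(K)$.*

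Part (a) shows that the better of our two algorithms is optimal in $d$ and $K$, up to logarithms. Its instances lie in a max-closed class of size at most $d^d$. Hence the factor $\log|\mathcal F|$ in Corollary 1 cannot be replaced by a smaller power of it.

Part (b) makes Theorem 1 a characterization. Among classes of polynomial metric entropy, the agnostic problem can be solved in polynomially many episodes under every relabeling if and only if the breadth is polynomial. For max-closed classes that contain the constants, the lower bound also applies under realizability.

Three limitations remain. We do not prove that small breadth is necessary for arbitrary classes under exact realizability. We do not determine the optimal power of $H$. Finally, Algorithm 1 enumerates hypotheses and pairs, so Theorem 1 is a statistical guarantee only.

### 3.1 From Regret to Sample Complexity

Suppose the initial states are drawn independently from a fixed distribution. Each $\pi_k$ is chosen before $x_1^k$. By the Azuma–Hoeffding inequality, the average suboptimality of $\pi_1,\dots,\pi_K$ under that distribution is at most $\mathrm{Regret}(K)/K+O(\sqrt{\log(1/p)/K})$, with probability $1-p$.

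For a target accuracy $\gamma$, take $\varepsilon$ to be a small constant times $\gamma/H$. In a realizable MDP, the uniform mixture of the policies of Algorithm 1 is then $\gamma$-optimal after $\tilde O(H^4b_\varepsilon\log(2N_\varepsilon)/\gamma^2)$ episodes. For a finite max-closed class, this is $\tilde O(H^4\log^2(2|\mathcal F|)/\gamma^2)$.

## 4 Proof for Soft-Envelope Learning

This section proves Theorem 1. We first show that the envelope is nearly optimistic on average over $\mu$. We then show that the total weight can hardly grow, whatever trajectory occurs. The weight of a subsolution grows exponentially with the regret, so the regret must be small.

**Notation.** We write $b=b_\varepsilon$, $V_h(x)=\max_aQ_h(x,a)$ and $V_{H+1}=0$. Within an episode, $\mathbb E_\mu$ averages over $f\sim\mu$ with the trajectory held fixed. The expectation in the definition of $Q_h(z)$ is continuous in $q$ and vanishes at $q=1$. Hence $Q_h$, $X_h$ and $\kappa w_h$ take values in $[0,1]$, and
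$$\mathbb E_\mu w_h(f,z)\le1,\quad\text{with equality if }Q_h(z)>0. \tag{4.1}$$
The definition of the excess gives, for all $x$ and all $h\le H+1$,
$$f_h(x)\le V_h(x)+X_h(f). \tag{4.2}$$

**Sharing the Maximizers.** Equation (4.1) controls the hypotheses at any *fixed* pair. The excess is attained at a pair that depends on the hypothesis, and there are too many pairs to sum over. We therefore group hypotheses by the size of their excess, and let each group share a few pairs.

The width of the groups matters. Groups of additive width $\varepsilon$ would number $1/\varepsilon$, and the argument would lose the rate $\sqrt K$. Groups of ratio $2$ would cost a factor $2$ per layer, and $2^H$ overall. The ratio $1+1/H$ of [14] avoids both losses.

### 4.1 Proof Details

The following lemma is the only place where breadth is used. It is proved in Appendix B.

**Lemma 4.1** (shared maximizers). *Let $\nu$ be a distribution on $\mathcal C$, and let $U:\mathcal Z\to[0,1]$. There is a set $B\subseteq\mathcal Z$ of size at most $M:=9Hb\ell^2$ such that*
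$$\mathbb E_{g\sim\nu}\max_{z\in\mathcal Z}\big(g(z)-U(z)\big)_+\le\Big(1+\frac1H\Big)\mathbb E_{g\sim\nu}\max_{z\in B}\big(g(z)-U(z)\big)_++3\varepsilon .$$
*A maximum over the empty set is taken to be $0$.*

It yields a recursion across the layers.

**Lemma 4.2** (recursion on the excess). *In every episode, $\mathbb E_\mu X_1\le eH(M\kappa+3\varepsilon)$.*

*Proof of Lemma 4.2.* Fix $h$. Apply Lemma 4.1 with $U=Q_h$ and with $\nu$ the law of $f_h$ under $\mu$. By the definition of the stakes,
$$\max_{z\in B}\big(f_h(z)-Q_h(z)\big)_+\le X_{h+1}(f)+\kappa\sum_{z\in B}w_h(f,z).$$
The set $B$ does not depend on $f$. Averaging and using (4.1) therefore gives
$$\mathbb E_\mu X_h\le\Big(1+\frac1H\Big)\big(\mathbb E_\mu X_{h+1}+M\kappa\big)+3\varepsilon. \tag{4.3}$$
Now iterate (4.3) from $X_{H+1}=0$, and use $(1+1/H)^H\le e$. □

The next lemma holds for every sequence of rewards and next states. This is why we need no assumption on the dynamics.

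**Lemma 4.3** (growth of the total weight). *In every episode,*
$$\log\mathbb E_\mu e^{y(f)}\le\eta\big(\mathbb E_\mu X_1+2H\varepsilon\big)+2\eta^2 .$$

*Proof of Lemma 4.3.* Let
$$D_h=V_h(x_h)-r_h-V_{h+1}(x_{h+1})-2\varepsilon,$$
which does not depend on $f$. The action is greedy, so $Q_h(z_h)=V_h(x_h)$. Whenever $w_h>0$, we thus have
$$f_h(z_h)=V_h(x_h)+X_{h+1}(f)+\kappa w_h.$$
Together with (4.2) at step $h+1$, this gives $\delta_h\ge\kappa w_h+D_h$. Consequently,
$$\mathbb E_\mu[w_h\delta_h]\ge\kappa\,\mathbb E_\mu w_h^2+D_h\,\mathbb E_\mu w_h\ge\kappa\,\mathbb E_\mu w_h^2+D_h .$$
The last step uses (4.1): either $\mathbb E_\mu w_h=1$, or $\mathbb E_\mu w_h<1$ and $V_h(x_h)=0$, in which case $D_h\le0$.

The terms $D_h$ sum to $V_1(x_1)-R-2H\varepsilon$. Using (4.2) at step $1$ and $\kappa=20H\eta$, we obtain
$$\mathbb E_\mu y\le\eta\big(\mathbb E_\mu X_1+2H\varepsilon\big)-\Big(20H-\frac12\Big)\eta^2\sum_h\mathbb E_\mu w_h^2. \tag{4.4}$$

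Next we bound $y^2$. We have $\eta w_h\le\eta/\kappa=1/(20H)$, $|\delta_h|\le5/2$ and $|f_1(x_1)-R|\le1$. Hence
$$|y|\le\eta+3\eta\sum_hw_h\le1 .$$
By Cauchy–Schwarz,
$$y^2\le2\eta^2+18H\eta^2\sum_hw_h^2. \tag{4.5}$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\log\mathbb E_\mu e^y\le\mathbb E_\mu y+\mathbb E_\mu y^2$. Adding (4.4) and the average of (4.5) proves the lemma. □

It remains to bound the weight of one good hypothesis from below.

*Proof of Theorem 1.* If $\eta=1/2$, then $K\le4\iota$, and the claim follows from $\mathrm{Regret}_f(K)\le K\le2\sqrt{K\iota}$. We may therefore assume that $\eta=\sqrt{\iota/(bK)}/(H\ell)$.

Fix $\tilde f\in\mathcal C^H$ with $\|\tilde f_h-f_h\|_\infty\le\varepsilon$ for all $h$. Let $w_h^k$, $\delta_h^k$ and $y^k$ be the quantities computed for $\tilde f$ in episode $k$, and let $R^k$ be the return. The final weight of $\tilde f$ is at most the final total weight, and the initial total weight is $N_\varepsilon^H$. Lemmas 4.2 and 4.3 give
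$$\sum_ky^k\le H\log N_\varepsilon+\eta K\big(eH(M\kappa+3\varepsilon)+2H\varepsilon+2\eta\big). \tag{4.6}$$

Condition on the history up to the choice of the action at step $h$ of episode $k$. The stake $w_h^k\ge0$ is then fixed. By (2.1) and the choice of $\tilde f$, the variable $\delta_h^k$ has nonpositive conditional mean. It also lies in an interval of length $2$. Hoeffding's lemma shows that
$$\exp\Big(\eta w_h^k\delta_h^k-\frac{\eta^2}2(w_h^k)^2\Big)$$
has conditional mean at most $1$. Applying Markov's inequality to the product over all $k$ and $h$, we find that with probability at least $1-p/2$,
$$\sum_ky^k\ge\eta\sum_k\big[\tilde f_1(x_1^k)-R^k\big]-\log(2/p). \tag{4.7}$$

By the Azuma–Hoeffding inequality, with probability at least $1-p/2$,
$$\sum_k\big[R^k-V_1^{\pi_k}(x_1^k)\big]\le\sqrt{K\log(2/p)}. \tag{4.8}$$

Combine (4.6)–(4.8) with $f_1\le\tilde f_1+\varepsilon$ and $M\kappa=180H^2b\ell^2\eta$. This yields
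$$\mathrm{Regret}_f(K)\le\frac{H\iota}{\eta}+O\big(H^3b\ell^2\eta K+HK\varepsilon+\sqrt{K\iota}\big).$$
Substituting the value of $\eta$ proves the theorem. □

## References

[1] M. Akian, S. Gaubert, and A. Lakhoua. The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis. *SIAM J. Control Optim.*, 2008.

[2] A. Appel and V. Kosoy. Regret bounds for robust online decision making. In *COLT*, 2025.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[4] F. Bach. Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524, 2019.

[5] J. Brakensiek and V. Guruswami. Redundancy is all you need. In *STOC*, 2025.

[6] S. Dong, B. Van Roy, and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

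[7] S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun, and R. Wang. Bilinear classes: a structural framework for provable generalization in RL. In *ICML*, 2021.

[8] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

[9] W. Fleming and W. McEneaney. A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM J. Control Optim.*, 2000.

[10] D. Foster, S. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[11] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[12] D. Jiang and W. Powell. An approximate dynamic programming algorithm for monotone value functions. *Operations Research*, 2015.

[13] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. In *ICML*, 2017.

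[14] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018. arXiv:1807.03765.

[15] C. Jin, Q. Liu, and S. Miryoosefi. Bellman eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. In *NeurIPS*, 2021.

[16] A. Krishnamurthy, A. Agarwal, and J. Langford. PAC reinforcement learning with rich observations. In *NIPS*, 2016.

[17] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

[18] J. Liu, H. Luo, L. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

[19] S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization for episodic reinforcement learning in metric spaces. *Proc. ACM Meas. Anal. Comput. Syst.*, 2019.

[20] Z. Song and W. Sun. Efficient model-free reinforcement learning in metric spaces. arXiv:1905.00475, 2019.

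[21] Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *ICML*, 2021.

[22] Y. Wang, R. Wang, and S. Kakade. An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. In *NeurIPS*, 2021.

[23] G. Weisz, P. Amortila, and C. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

[24] M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

[25] Z. Wen and B. Van Roy. Efficient exploration and value function generalization in deterministic systems. In *NIPS*, 2013.

[26] T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

[27] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*, 2022.

# Appendix

## A Explanation for Minima and for Bellman Rank

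**Closure under minima is not enough.** Take the standard hard instance, a binary tree of depth $H$ with one rewarding leaf. Each $Q_h^\star$ is the indicator of a single pair. These indicators and the zero function form a class of size $O(2^H)$ that is closed under minima. Finding the leaf nevertheless takes $\Omega(2^H)$ episodes.

**Closure under maxima does not bound the Bellman rank.** Let $H=n+2$, with actions $0$ and $1$ and all rewards zero. The state records the step and the actions taken in the first $n$ steps.

Besides the constant feature, take one feature for each $(i,c)\in[n]\times\{0,1\}$. A feature equals $0$ where it is *active* and $-1$ elsewhere. The active features at $(x,a)$ are:

- $(h,a)$, at step $h\le n$;
- all features, at step $n+1$;
- $(i,1-x_i)$ for $i\in[n]$, at step $n+2$, where $x\in\{0,1\}^n$ is the recorded string.

The MDP is realizable, with $\theta=0$. For $\sigma\in\{0,1\}^n$, let $f^\sigma$ give coefficient $1$ to the features $(i,\sigma_i)$ and $0$ to the others. Its greedy policy plays the string $\sigma$.

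At step $n+1$ and string $x$, the Bellman error of $f^\sigma$ is $1-\mathbb I[x\ne\sigma]=\mathbb I[x=\sigma]$. The matrix of average Bellman errors thus contains an identity matrix of order $2^n$, so the Bellman rank is at least $2^n$. The coverability is also at least $2^n$, since every string can be reached with probability one. The breadth is at most $2n+1$.

## B Proof of Lemma 4.1

For $g\in\mathcal C$, let $z_g$ maximize $g-U$, and let $X(g)=(g(z_g)-U(z_g))_+$. Say that $g$ *serves* $g'$ if
$$g'(z_g)>g(z_g)-\varepsilon .$$
Every function serves itself. By (2.2), a set in which no function serves another has at most $b$ members.

**One function serves many.** We claim that every $\mathcal D\subseteq\mathcal C$ with $\nu(\mathcal D)>0$ has a member that serves a part of $\mathcal D$ of mass at least $\nu(\mathcal D)/(2b)$. The proof is the greedy argument for Turán's theorem.

Suppose the claim fails. Call two functions *adjacent* if either serves the other. Take any $\mathcal D'\subseteq\mathcal D$ of positive mass, and draw $g$ from $\nu$ conditioned on $\mathcal D'$. Within $\mathcal D'$, the mass served by $g$ and the mass serving $g$ have the same expectation, which is less than $\nu(\mathcal D)/(2b)$. So some $g\in\mathcal D'$ is adjacent to mass less than $\nu(\mathcal D)/b$ in $\mathcal D'$.

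Starting from $\mathcal D$, pick such a function, delete everything adjacent to it (including itself), and repeat. After $b$ picks, positive mass remains. We obtain $b+1$ pairwise nonadjacent functions, a contradiction.

**Covering each group.** Let $u_i=(1+1/H)^{-i}$ and $L=\lceil2H\ell\rceil$, so that $u_L\le\varepsilon$. For $i\in[L]$, group $i$ consists of the functions with $u_i<X(g)\le u_{i-1}$.

In each group, apply the claim repeatedly to the functions not yet served. Stop after $\lceil2b\ell\rceil$ picks, or earlier if no mass remains. At most a fraction $e^{-\ell}=\varepsilon$ of the group's mass is left unserved. Let $B$ consist of the points $z_g$ of all picked functions. Since $\ell\ge1$,
$$|B|\le\lceil2H\ell\rceil\lceil2b\ell\rceil\le9Hb\ell^2.$$

If $g'$ is served by a function $g$ picked from its own group $i$, then
$$g'(z_g)-U(z_g)>X(g)-\varepsilon>u_i-\varepsilon\ge\frac{X(g')}{1+1/H}-\varepsilon .$$
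It follows that
$$X(g')\le\Big(1+\frac1H\Big)\max_{z\in B}\big(g'(z)-U(z)\big)_++2\varepsilon .$$
This inequality also holds for functions in no group, because they have $X\le\varepsilon$. The remaining functions have total mass at most $\varepsilon$ and satisfy $X\le1$. Averaging over $\nu$ proves the lemma. □

## C Proof for Max-Plus Q-learning

We use the learning rate of [14], with $H$ replaced by a free parameter as in [21]:
$$G=\big\lceil(K/(d\iota'))^{1/3}\big\rceil,\qquad\alpha_t=\frac{G+1}{G+t},\qquad\beta_t=2\sqrt{G\iota'/t}.$$

---
**Algorithm 2** Max-Plus Q-learning

Initialize $\theta_{h,j}=1$ and $n_{h,j}=0$. Throughout, let $V_{H+1}=0$ and $V_h(x)=\min\{1,\max_{a,j}(\theta_{h,j}+\phi_j(x,a))\}$. At step $h$ of each episode:

1. Choose $(a,j)$ to maximize $\theta_{h,j}+\phi_j(x_h,a)$. Play $a$, and observe $r_h$ and $x_{h+1}$.
2. Increase $n_{h,j}$ by one, and call its new value $t$. Set $Y=r_h+V_{h+1}(x_{h+1})-\phi_j(x_h,a)$.
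3. Update $\theta_{h,j}\leftarrow(1-\alpha_t)\theta_{h,j}+\alpha_t(Y+\beta_t)$.
---

Let $\alpha_t^i=\alpha_i\prod_{s=i+1}^t(1-\alpha_s)$. Equation (4.2) and Lemma 4.1 of [14] give, for all positive integers $G$, $t$ and $i$,
$$\sum_{s=1}^t\alpha_t^s=1,\qquad\sum_{s=1}^t(\alpha_t^s)^2\le\frac{2G}t,\qquad\sum_{s=i}^\infty\alpha_s^i=1+\frac1G. \tag{C.1}$$

*Proof of Theorem 2.* We may assume $K\ge d\iota'$, since otherwise the bound follows from $\mathrm{Regret}_f(K)\le K$. Because $\phi_1\equiv0$, induction shows that all coefficients and values are nonnegative. Hence every target $Y$ lies in $[0,3]$.

Fix $(h,j)$, and index its updates by $i$, with data $(z_i,r_i,x_i')$ and target $Y_i$. After $t\ge1$ updates, the coefficient is
$$\theta(t)=\sum_{i=1}^t\alpha_t^i(Y_i+\beta_i). \tag{C.2}$$

**Optimism.** Write $f_h=g_{\theta_h^\circ}$. Let $\xi_i$ be $r_i+f_{h+1}(x_i')$ minus its conditional mean, or $0$ if update $i$ never occurs. These are martingale differences with conditional range of length at most $2$. By Azuma–Hoeffding, (C.1) and a union bound, with probability at least $1-p/2$,
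$$\sum_{i=1}^t\alpha_t^i\xi_i\ge-\beta_t\qquad\text{for all }h,\ j\text{ and }t\le K .$$

On this event, we show by induction on time that $\theta_{h,j}\ge\theta^\circ_{h,j}$ for all $h$ and $j$. This holds initially, and it implies $V_h(x)\ge f_h(x)$. If it has held so far, then by (2.1),
$$Y_i\ge r_i+f_{h+1}(x_i')-\phi_j(z_i)\ge f_h(z_i)-\phi_j(z_i)+\xi_i\ge\theta^\circ_{h,j}+\xi_i .$$
The last inequality holds because $f_h$ is a maximum over features, whether or not feature $j$ attains it. Since $\beta_i\ge\beta_t$ for $i\le t$, equation (C.2) gives $\theta(t)\ge\theta^\circ_{h,j}$.

**Summing the errors.** At the $t$-th update of $(h,j)$, we have
$$V_h(x_h)-r_h-V_{h+1}(x_{h+1})\le\theta(t-1)-Y_t,$$
where $\theta(0)=1$. If there are $n$ updates in all, then (C.2) and the last identity of (C.1) give
$$\sum_{t=1}^n\big[\theta(t-1)-Y_t\big]\le1+\Big(1+\frac1G\Big)\sum_{i=1}^n(Y_i+\beta_i)-\sum_{i=1}^nY_i\le1+\frac{3n}G+8\sqrt{Gn\iota'} .$$

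Sum over $(h,j)$, using $\sum_jn_{h,j}=K$. The errors telescope within each episode, because step $h$ reads $V_{h+1}$ before it is updated. By optimism,
$$\sum_k\big[f_1(x_1^k)-R^k\big]\le H\Big(d+\frac{3K}G+8\sqrt{GdK\iota'}\Big)=O\big(H(d\iota')^{1/3}K^{2/3}\big).$$
Adding (4.8), which holds for any algorithm, completes the proof. □

## D Proof of Lower Bounds

*Proof of Theorem 3(a).* Only the first step is rewarded, so $Q_h^\star=0=g_0$ for $h\ge2$. We hide good actions beneath a known floor, which is lowered in stages. Set
$$n=d-2,\qquad m=\big\lfloor\min\{n/2,\ (K/n)^{1/3}\}\big\rfloor,\qquad K'=\lfloor K/m\rfloor,\qquad\Delta=\tfrac1{10}\sqrt{n/K'} .$$
Then $m\ge1$, $K'\ge K/(2m)$ and $m\Delta\le1/2$. The levels $v_i=3/4-i\Delta$, for $0\le i\le m$, lie in $[1/4,3/4]$.

The actions are $[n]$, and the states are the pairs $(i,D)$ with $i\in[m]$ and $D\subseteq[n]$. Besides the constant feature, we use the following features.

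- The floor feature equals $v_i-1$ at $((i,D),a)$ if $a\in D$, and $-1$ otherwise.
- For each $j\in[n]$, the feature of action $j$ equals $0$ if $a=j\in D$, and $-1$ otherwise.

Draw distinct actions $a_1,\dots,a_m$ uniformly at random. Give the floor coefficient $1$, the feature of $a_i$ coefficient $v_{i-1}$, and every other feature coefficient $0$. Rewards are Bernoulli with mean $g_\theta$, so the MDP is realizable.

Stage $i$ lasts $K'$ episodes. Each starts from $(i,D_i)$, where $D_i=[n]\setminus\{a_1,\dots,a_{i-1}\}$. In this state, action $a_i$ has mean $v_i+\Delta$, the other actions of $D_i$ have mean $v_i$, and the remaining actions have mean $0$. The observations before stage $i$ therefore depend only on $a_1,\dots,a_{i-1}$. Given these actions and observations, $a_i$ is uniform on $D_i$, whose size is $n'\ge\max\{2,n/2\}$.

We apply the standard change of measure [3] within the stage. Let $T_a$ count the plays of $a$. Let $\mathbb E_a$ refer to the case $a_i=a$, and let $\mathbb E_0$ refer to a stage in which all of $D_i$ has mean $v_i$. The Kullback–Leibler divergence between the two Bernoulli laws is at most $16\Delta^2/3$. The chain rule and Pinsker's inequality give
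$$\mathbb E_aT_a\le\mathbb E_0T_a+K'\sqrt{\tfrac83\Delta^2\,\mathbb E_0T_a}.$$
Averaging over $a\in D_i$ and using concavity, the expected number of optimal plays is at most
$$\frac{K'}{n'}+K'\sqrt{\frac{8\Delta^2K'}{3n'}}\le\frac34K' .$$
Each stage thus has expected regret at least $\Delta K'/4$, and any leftover episodes have nonnegative regret. The total is
$$\Omega\big(\sqrt{mnK}\big)=\Omega\big(\min\{d\sqrt K,\ d^{1/3}K^{2/3}\}\big).$$

Finally, all coefficients belong to a set of $m+2\le d$ values. Restricting $\theta$ to these values gives a max-closed class of size at most $d^d$. □

*Proof of Theorem 3(b).* Take $b_\varepsilon$ functions and points as in (2.2). By the pigeonhole principle, at least $\varepsilon b_\varepsilon/3\ge2K$ of the values $g_i(z_i)$ lie in one interval $[v,v+\varepsilon/2)$. Keep only these indices. For $j\ne i$, we then have
$$0\le g_i(z_j)\le g_j(z_j)-\varepsilon<v-\varepsilon/2 .$$

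Consider a single state with one action for each kept index $j$, labeled by $z_j$. In instance $i$, action $j$ pays the deterministic reward $\max\{g_i(z_j),\ v-\varepsilon/2\}$. Action $i$ pays at least $v$, and every other action pays exactly $v-\varepsilon/2$. The function $g_i$ is a subsolution whose value at this state is $V^\star$.

Draw $i$ uniformly. Until the agent tries action $i$, its observations do not depend on $i$. It therefore misses that action in all $K$ episodes with probability at least $1/2$, and its expected regret is at least $\varepsilon K/4$.

If $\mathcal F$ is max-closed and contains the constants, then $\max\{g_i,\ v-\varepsilon/2\}\in\mathcal F$, so the instance is realizable. □
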